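# Tight Quasi-NP-Hardness of Covering Short Repair Episodes by Fault States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of explaining $N$ partial records of a repair process by few fault states. If every episode runs one binary test from each of $d$ groups, then $2^d$ states trivially suffice. We show that, unless NP has quasipolynomial-time algorithms, no polynomial-time algorithm can always save even one of these states. This holds for each fixed $\varepsilon\in(0,1)$, even when $2^{d^\varepsilon}$ states suffice and $N\le 2^{d^{1+\varepsilon}}$.

We also locate a threshold for instances with at most $2^{(\log N)^\alpha}$ faults and $2^{(\log N)^\beta}$ tests, where $0<\alpha,\beta<1$. If $\alpha+\beta<1$, a known method finds a cover of size $N^{o(1)}$ in polynomial time. If $\alpha+\beta>1$, polynomial-time algorithms need $N^{1-o(1)}$ states unless NP has randomized quasipolynomial-time algorithms, even on episodes of only $\log_2N$ tests.

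## Introduction

A repair system that learns from experience sees each fault only through the actions it happened to try. It could build a state space by merging these partial records into as few complete fault states as possible. Littman *et al.* (2004) showed that this task is equivalent to graph coloring, and hence hard to approximate within some polynomial factor unless P = NP (see Lund & Yannakakis 1994).

Much more is now known about coloring. Approximation within $N^{1-\varepsilon}$ on $N$-vertex graphs is NP-hard (Feige & Kilian 1998; Zuckerman 2007). Khot & Ponnuswami (2006), improving on Khot (2001), excluded the factor $N/2^{(\log N)^{3/4+\varepsilon}}$, assuming that NP has no randomized quasipolynomial-time algorithms. This is the strongest published factor we know. It is also NP-hard to color a 3-colorable graph with any constant number of colors (Fei, Minzer, & Wang 2026; OpenAI 2026).

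The reduction of Littman *et al.* turns a vertex into an episode whose length is its degree. An instance that needs $K$ states then contains an episode of length at least $K-1$, although length about $\log K$ could in principle suffice. This paper establishes hardness at that length, with a very small optimum. We prove two theorems.

- **The trivial cover cannot be improved (Theorem 1).** Suppose each episode takes one test from each of $d$ groups, and $N\le2^{d^{1+\varepsilon}}$. Unless NP has quasipolynomial-time algorithms, no polynomial-time algorithm distinguishes an optimum of at most $2^{d^\varepsilon}$ from an optimum of exactly $2^d$.
- **Faults and tests trade off at a sharp threshold (Theorem 2).** Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$. Suppose episodes have length $\log N$ and there are at most $2^{(\log N)^\beta}$ tests. Under the assumption of Khot & Ponnuswami, no polynomial-time algorithm distinguishes an optimum of at most $2^{(\log N)^\alpha}$ from one of at least $N/2^{(\log N)^\beta}$. The problem is easy when $\alpha+\beta<1$.

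The second theorem also strengthens the published bounds for unrestricted graphs. Under the same assumption, $2^{(\log N)^\alpha}$-colorable graphs force polynomial-time algorithms to use $N^{1-o(1)}$ colors, however small the constant $\alpha>0$ is. Both of our assumptions are stronger than P ≠ NP.

Reductions based on the Hadamard code and the test of Samorodnitsky & Trevisan (2000) obtain about $t^2$ checks from $O(t)$ free values. Quadratic functions prevent a linearity test from doing substantially better (Samorodnitsky & Trevisan 2006). We obtain $t^r$ checks for any fixed $r$. Our test lets polynomials pass, and the analysis extracts a linear part by combining shifted and dilated copies of the tested function.

## The Episode Cover Model

### Cover Definition

An instance consists of:

- a set of $m$ actions, each with outcomes 0 and 1;
- a set $E$ of $N$ *episodes*, each a partial function from actions to outcomes.

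A *fault state* $s$ is a total function from actions to outcomes. It *covers* an episode $e$ if $e\subseteq s$. We write $\operatorname{opt}(E)$ for the least number of states that cover $E$. Our constructions use only test actions. Ending every episode with one common successful repair action does not change the optimum.

The *length* of an episode is the number of actions in it. An instance is *$d$-stage* if its actions come divided into $d$ groups and each episode has exactly one action from each group.

Two episodes *conflict* if they give some action different outcomes. A set of episodes is covered by one state exactly when no two conflict. Thus $\operatorname{opt}(E)$ is the chromatic number of the conflict graph.

Logarithms are in base 2. We write QP and BPQP for deterministic and bounded-error randomized time $2^{(\log n)^{O(1)}}$.

### Finding a Cover

We first record the upper bounds that our theorems match. They are not new. The first two are folklore. The third is an algorithmic form of a bound of Alon *et al.* (2021), which builds on Littlestone (1988).

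**Proposition 1:**

1. *A $d$-stage instance can be covered by at most $2^d$ states in polynomial time.*
2. *Episodes of length at most $d$ can be covered by at most $2^d\ln N+1$ states in polynomial time.*
3. *If $\operatorname{opt}(E)\le k$, a cover of size at most $(m+1)^{\log k}$ can be found in time $(2m)^{\log k}\operatorname{poly}(N,m)$.*

**Proof:** For part 1, extend each episode to the state that is constant on each group.

For part 2, a random state covers each episode with probability at least $2^{-d}$. The method of conditional expectations finds a state that covers at least this fraction of the remaining episodes. Repeat until none remain.

For part 3, we describe a procedure that takes $B\subseteq E$ and $j\ge0$. It either fails or covers $B$ with at most $(m+1)^j$ states, and it succeeds whenever $\operatorname{opt}(B)<2^{j+1}$. For $j=0$, it returns a common extension if one exists.

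For $j>0$, let $B_{a,i}$ be the episodes of $B$ in which action $a$ has outcome $i$. Recurse on all these sets with parameter $j-1$. If both calls fail for some $a$, then fail. This cannot happen when $\operatorname{opt}(B)<2^{j+1}$, because
$$\operatorname{opt}(B_{a,0})+\operatorname{opt}(B_{a,1})\le\operatorname{opt}(B).$$
Otherwise choose a successful outcome $i_a$ for each $a$. Return the corresponding covers together with the state $s(a)=1-i_a$. Any episode missed by $s$ lies in some $B_{a,i_a}$, and the total size is at most $1+m(m+1)^{j-1}\le(m+1)^j$. Finally, take $B=E$ and $j=\lfloor\log k\rfloor$. $\square$

### Example

Table 1 shows a 2-stage instance. Its episodes have four different outcome patterns, so the trivial cover uses four states. Two suffice, one for $W$ and $Z$ and one for $X$ and $Y$. Theorem 1 concerns the difficulty of finding any such saving.

| Stage | Action | $W$ | $X$ | $Y$ | $Z$ |
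|---|---|---|---|---|---|
| 1 | $a_1$ | 0 | 1 | ? | ? |
| 1 | $a_2$ | ? | ? | 0 | 1 |
| 2 | $a_3$ | 0 | ? | 1 | ? |
| 2 | $a_4$ | ? | 0 | ? | 1 |

Table 1: Four episodes with optimum two. A question mark denotes an action that was not run.

## Tables over Linear Equations

Our tests will ask for values of linear forms in the variables of a system of equations. This section bounds how well a table of such values can behave when the system is far from satisfiable. It then constructs suitable systems.

We use two published results.

- **Parallel repetition** (Raz 1998). For each $\gamma>0$ and each bound on the sizes of the answer sets, there is $\vartheta<1$ with the following property. If a two-prover one-round game within that bound has value at most $1-\gamma$, its $j$-fold repetition has value at most $\vartheta^j$.
- **Label cover** (Arora & Safra 1998; Arora *et al.* 1998; Raz 1998). For each $\delta>0$, there are constants $R,R'$ and a polynomial-time reduction from 3SAT to bipartite lists of constraints $(u,v,\pi)$, where $\pi:[R]\to[R']$. A constraint requires that $\pi$ map the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling meets every constraint. Otherwise, no labeling meets more than a $\delta$ fraction.

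### Lowering the Degree

Let $F=\mathbb F_p$ for a prime $p$, and put $e_p(v)=\exp(2\pi i v/p)$. Let $X$ be a finite-dimensional coordinate space over $F$. A complex function $h$ is *bounded* if $|h|\le1$. For $h$ on $X$, define
$$\hat h(\xi)=\mathbb E_y\,h(y)e_p(-\xi\cdot y),\qquad \Delta_uh(y)=h(y+u)\overline{h(y)},$$
$$\varphi_h(u_1,\dots,u_j)=\mathbb E_y\,\Delta_{u_1}\cdots\Delta_{u_j}h(y).$$
The uniformity norms of Gowers (2001) are given by $\|h\|_{U^j}^{2^j}=\mathbb E_{u\in X^j}\varphi_h(u)$. They satisfy
$$\|h\|_{U^{j+1}}^{2^{j+1}}=\mathbb E_{u\in X^j}|\varphi_h(u)|^2,\qquad \|h\|_{U^2}^4=\sum_\xi|\hat h(\xi)|^4 .$$

We also use the following standard consequence of $r$ applications of Cauchy–Schwarz. If each $g_j(y_1,\dots,y_r)$ is bounded and does not depend on $y_j$, then
$$\Big|\mathbb E\,h(y_1+\dots+y_r)\prod_{j=1}^rg_j\Big|\le\|h\|_{U^r}.\tag{1}$$

If $Q$ is a polynomial of degree $j$, then $2^jQ(y)-Q(2y)$ has smaller degree, and its linear part is $2^j-2$ times that of $Q$. The next lemma carries out this cancellation for arbitrary functions, without an inverse theorem. Using Cauchy–Schwarz to imitate identities of multilinear algebra is in the spirit of Manners (2021). We write $h^{(1)}=h$ and $h^{(-1)}=\bar h$.

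**Lemma 1:** *Let $r\ge2$ and $p>2^r$. There are integers $A\ge0$ and $B\ge1$, and a finite list of signs $\sigma_\nu$, scalars $\lambda_\nu\in F$, and scalar linear combinations $L_\nu(z)$ of $A$ vector arguments, with the following properties. They depend only on $r$ and $p$, and*
$$\sigma:=\sum_\nu\sigma_\nu\lambda_\nu\ne0\quad\text{in }F.$$
*For every $X$ and every bounded $h$ on $X$, the functions*
$$H_z(y)=\prod_\nu h^{(\sigma_\nu)}\big(\lambda_\nu y+L_\nu(z)\big),\qquad z\in X^A,$$
*satisfy $\mathbb E_z\max_\xi|\hat H_z(\xi)|\ge\|h\|_{U^r}^B$.*

**Proof:** Fix $j$ with $2\le j<r$. Call a function on $X^j$ *positive* if, whenever all but one argument are fixed, its Fourier coefficients in the remaining argument are nonnegative and sum to at most 1.

The function $\varphi_h$ is positive. Indeed, as a function of $u_i$ it equals $\sum_\xi|\hat g(\xi)|^2e_p(\xi\cdot u_i)$, where $g$ is the derivative of $h$ in all the other directions. Squaring a positive function, or doubling one of its arguments, preserves positivity.

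Let $\varphi,\psi$ be positive, and obtain $\psi'$ from $\psi$ by doubling argument $i$. We claim that
$$\mathbb E\,\varphi^2\overline{\psi'}\ge\big(\mathbb E\,\varphi\overline\psi\big)^2.\tag{2}$$
Fix the other arguments, and let $P$ and $Q$ be the Fourier coefficients of $\varphi$ and $\psi$ in argument $i$. Then
$$\mathbb E_{u_i}\varphi^2\overline{\psi'}
=\sum_{\xi_1+\xi_2=2\xi}P(\xi_1)P(\xi_2)Q(\xi)
\ge\sum_\xi P(\xi)^2Q(\xi)
\ge\Big(\sum_\xi P(\xi)Q(\xi)\Big)^2 .$$
The last sum is the nonnegative number $\mathbb E_{u_i}\varphi\overline\psi$. Averaging over the other arguments and applying Jensen's inequality proves (2).

Start with $\varphi=\psi=\varphi_h$, and apply (2) once for each of the $j$ arguments. This gives
$$\mathbb E_u\,\varphi_h(u)^{2^j}\overline{\varphi_h(2u)}\ge\Big(\|h\|_{U^{j+1}}^{2^{j+1}}\Big)^{2^j}.$$
For independent uniform shifts $z_0,\dots,z_{2^j}$, put
$$h'_z(y)=\overline{h(2y+z_0)}\prod_{i=1}^{2^j}h(y+z_i).$$
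Averaging each shift separately gives $\mathbb E_z\varphi_{h'_z}(u)=\varphi_h(u)^{2^j}\overline{\varphi_h(2u)}$. Therefore
$$\mathbb E_z\|h'_z\|_{U^j}^{2^j}\ge\Big(\|h\|_{U^{j+1}}^{2^{j+1}}\Big)^{2^j}.\tag{3}$$

Apply the operation $h\mapsto h'_z$ for $j=r-1,\dots,2$, using fresh shifts each time. When $r=2$, do nothing. The result $H_z$ has the stated form. Step $j$ multiplies $\sum\sigma_\nu\lambda_\nu$ by $2^j-2$, which is nonzero in $F$.

By (3) and Jensen's inequality, $\mathbb E_z\|H_z\|_{U^2}^4\ge\|h\|_{U^r}^B$ with $B=2^{2+3+\dots+r}$. Since $H_z$ is bounded, Parseval's identity gives $\|H_z\|_{U^2}^4\le\max_\xi|\hat H_z(\xi)|$. $\square$

### Folded Tables

A *system* is a nonempty list of linear equations over $F$, with repetitions allowed. It is *$\eta$-good* if some distribution over assignments violates each individual equation with probability at most $\eta$. It is *$\gamma$-bad* if every assignment violates at least a $\gamma$ fraction of the equations.

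Put $q=18$. A system is *standard* if each equation $C$ is written as
$$\sum_{j=1}^q a_{C,j}\,x_{C,j}=b_C,$$
with $q$ distinct variables and at least three nonzero coefficients.

A system with at most 15 variables per equation can be made standard. Take three new variables $\zeta_1,\zeta_2,\zeta_3$ and add their sum to every left side. Double the list by appending copies of $\zeta_1+\zeta_2+\zeta_3=0$. Then pad each equation with dummy variables of coefficient zero. An $\eta$-good system stays $\eta$-good, and a $\gamma$-bad system becomes $\gamma/2$-bad.

In a standard system, each coset of the line $Fa_C$ in $F^q$ contains at most one vector with at most one nonzero entry. This is because two such vectors differ in at most two positions. Choose coset representatives that include all these vectors, and write
$$y=\bar y+\tau_C(y)a_C,$$
where $\bar y$ represents the coset of $y$.

Let $\mathbf C=(C_1,\dots,C_T)$ be a tuple of equations, and let $y=(y_1,\dots,y_T)\in X=(F^q)^T$. Define a linear form and a scalar by
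$$\ell_{\mathbf C}(y)=\sum_{i,j}\bar y_{i,j}\,x_{C_i,j},\qquad b_{\mathbf C}(y)=\sum_i\tau_{C_i}(y_i)\,b_{C_i}.$$
For an assignment $w$, let $w_{\mathbf C}\in X$ list the values $w(x_{C_i,j})$. If $w$ satisfies every equation in $\mathbf C$, then
$$y\cdot w_{\mathbf C}=\ell_{\mathbf C}(y)(w)+b_{\mathbf C}(y).\tag{4}$$

Let $\mathcal L$ be the set of all forms $\ell_{\mathbf C}(y)$. If the system has $M$ equations, then $|\mathcal L|\le(Mp^q)^T$. For a bounded function $f$ on $\mathcal L$ and $c\in F\setminus\{0\}$, put
$$f_{\mathbf C,c}(y)=f(\ell_{\mathbf C}(y))\,e_p(c\,b_{\mathbf C}(y)).$$

Folding Hadamard tables over equations follows Khot (2001). In the next proof, the shifts play the role of the advice of Khot, Minzer, & Safra (2017).

**Lemma 2:** *Fix $r\ge2$, a prime $p>2^r$, and $\gamma>0$. There is $\kappa>0$ such that, for every standard $\gamma$-bad system, every $T$, every bounded $f$, and every $c\ne0$,*
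$$\mathbb E_{\mathbf C}\|f_{\mathbf C,c}\|_{U^r}\le\exp(-\kappa T).$$
*Here the equations of $\mathbf C$ are independent and uniform.*

**Proof:** Apply Lemma 1 to $f_{\mathbf C,c}$, and call the resulting functions $H_{\mathbf C,z}$. Put
$$\delta=\mathbb E_{\mathbf C,z}\max_\xi|\hat H_{\mathbf C,z}(\xi)|.$$
Jensen's inequality gives $\delta\ge(\mathbb E_{\mathbf C}\|f_{\mathbf C,c}\|_{U^r})^B$. It therefore suffices to show that $\delta$ decays exponentially in $T$.

*Frequencies satisfy the equations.* Adding $\tau a_{C_i}$ to block $i$ of $y$ multiplies $f_{\mathbf C,c}(y)$ by $e_p(c\tau b_{C_i})$. It therefore multiplies $H_{\mathbf C,z}(y)$ by $e_p(c\sigma\tau b_{C_i})$. Thus every frequency $\xi$ with a nonzero coefficient satisfies
$$a_{C_i}\cdot\xi_i=c\sigma b_{C_i}\qquad(1\le i\le T).\tag{5}$$
For each $(\mathbf C,z)$, choose a maximizing frequency $\xi=\xi(\mathbf C,z)$ satisfying (5). Choose also a phase $\theta=\theta(\mathbf C,z)$ of modulus 1 that makes $\theta\hat H_{\mathbf C,z}(\xi)$ nonnegative. Then
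$$\delta=\mathbb E_{\mathbf C,z,y}\,H_{\mathbf C,z}(y)\,\theta\,e_p(-\xi\cdot y).\tag{6}$$

*Some equations are hidden.* Draw independent uniform positions $j_1,\dots,j_T\in[q]$. Call block $i$ *hidden* if all $A$ shifts vanish on that block and $y_i$ vanishes outside position $j_i$. Blocks are hidden independently, each with probability
$$\pi_0=p^{-qA-(q-1)}.$$
The set $I$ of hidden blocks is independent of the equations and positions.

Define the *view* $V$ to consist of:

- the set $I$;
- for $i\notin I$, the equation $C_i$ and block $i$ of $y$ and of every shift;
- for $i\in I$, the variable $x_i=x_{C_i,j_i}$ and the scalar $v_i=y_{i,j_i}$.

In a hidden block, the argument $\lambda_\nu y+L_\nu(z)$ has at most one nonzero entry, so it is its own representative. It contributes $\lambda_\nu v_ix_i$ to the linear form and zero to the scalar. Hence $H_{\mathbf C,z}(y)$ is determined by $V$. So is $z$.

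Draw a second sample of the whole experiment, conditionally independent of the first given $V$, and mark it with primes. Cauchy–Schwarz applied to (6) gives
$$\delta^2\le\mathbb E_V\big|\mathbb E[\theta\,e_p(-\xi\cdot y)\mid V]\big|^2
=\mathbb E\,\theta\overline{\theta'}\,e_p(\xi'\cdot y'-\xi\cdot y).$$
Given $V$, each hidden pair $(C_i,j_i)$ is an independent uniform occurrence of $x_i$. Its distribution does not depend on the scalars $v_i$. These scalars thus remain independent and uniform after we fix $I$, $z$, both tuples of equations and positions, and the blocks of $y$ outside $I$.

The scalars enter the last expectation only through $\sum_{i\in I}v_i(\xi'_{i,j'_i}-\xi_{i,j_i})$. Averaging over them yields
$$\delta^2\le\Pr\big[\xi_{i,j_i}=\xi'_{i,j'_i}\text{ for all }i\in I\big].\tag{7}$$

*Agreement is unlikely.* Consider the game that draws a uniform equation $C$ and position $j$. The first prover receives $C$ and returns a solution of it in $F^q$. The second receives $x_{C,j}$ and returns a value. They win if they agree on that variable. A deterministic strategy for the second prover is an assignment, so the game has value at most $1-\gamma/q$.

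Fix $I$ and the part of the view outside $I$, which also fixes $z$. The pairs $(C_i,j_i)$ for $i\in I$ are independent and uniform. They define an $|I|$-fold repetition of the game.

The first prover knows $\mathbf C$ and can answer $\xi_i/(c\sigma)$ in block $i$. This is a solution by (5). The second prover privately draws the occurrences $(C'_i,j'_i)$ of its variables and answers $\xi'_{i,j'_i}/(c\sigma)$. They win exactly on the event in (7).

Parallel repetition now gives a constant $\vartheta<1$ such that
$$\delta^2\le\mathbb E\,\vartheta^{|I|}=(1-\pi_0+\pi_0\vartheta)^T.\qquad\square$$

### Hard Systems

A cover must account for every episode. This is why goodness requires each equation to hold with high probability, as in the randomized proofs of Feige & Kilian (1998). We begin with the reduction of Håstad (2001), spreading its noise over copies of each label (compare Huang 2013). A *ternary* system has at most three variables per equation.

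**Lemma 3:** *Fix a prime $p\ge5$ and $\eta>0$. There is a polynomial-time reduction from 3SAT to ternary systems that maps satisfiable formulas to $\eta$-good systems and unsatisfiable formulas to $1/2$-bad systems.*

**Proof:** Put $J=\lceil1/\eta\rceil$, and take a label cover instance with $\delta=1/(16J)$. Give each left vertex $u$ a table $G_u:F^{[R]\times[J]}\to F$, and each right vertex $v$ a table $G_v:F^{[R']}\to F$. Enforce $G(g+\lambda\mathbf 1)=G(g)+\lambda$ by keeping one variable for each coset of the constant vectors.

Draw a constraint $(u,v,\pi)$ and uniform vectors $g\in F^{[R']}$ and $g'\in F^{[R]\times[J]}$. Draw a noise vector $\mu\in F^{[R]\times[J]}$ as follows. Independently in each row $i$, choose one uniform position, give it a uniform value, and set the rest of the row to zero. For every outcome of these choices, include the equation
$$G_u(g'+g\circ\pi+\mu)=G_u(g')+G_v(g),$$
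where $(g\circ\pi)(i,j)=g(\pi(i))$.

Suppose labels $i_u,i_v$ meet all constraints. Choose a uniform $j\in[J]$, and set $G_u(g')=g'(i_u,j)$ and $G_v(g)=g(i_v)$. A fixed equation fails only if $\mu(i_u,j)\ne0$, which has probability at most $1/J$.

Now suppose the formula is unsatisfiable. Fix any tables and any $c\ne0$, and put $h_u=e_p(cG_u)$ and $h_v=e_p(cG_v)$. Let $|\xi|$ count the nonzero rows of $\xi$, and put $(\pi\xi)(i')=\sum_{\pi(i)=i'}\sum_j\xi(i,j)$. The expected character of $c$ times the difference of the two sides is
$$S_c=\mathbb E_{u,v,\pi}\sum_\xi|\hat h_u(\xi)|^2\,\overline{\hat h_v(\pi\xi)}\;\mathbb E_\mu e_p(\xi\cdot\mu).$$
The entries of every frequency of $h_u$ or $h_v$ with a nonzero coefficient sum to $c$, so all these frequencies are nonzero. The noise factor lies between 0 and $(1-1/J)^{|\xi|}$, and its square is at most $J/|\xi|$. By Cauchy–Schwarz,
$$|S_c|^2\le J\;\mathbb E_{u,v,\pi}\sum_\xi\frac{|\hat h_u(\xi)|^2|\hat h_v(\pi\xi)|^2}{|\xi|}.$$

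Let each vertex independently draw a frequency with probability equal to its squared Fourier magnitude. A left vertex takes a uniform nonzero row as its label. A right vertex takes its first nonzero position. If the two frequencies are $\xi$ and $\pi\xi$, the constraint is met with probability at least $1/|\xi|$.

The last expectation is therefore at most $\delta$, and $|S_c|\le1/4$. The fraction of satisfied equations is $\frac1p(1+\sum_{c\ne0}S_c)\le1/p+1/4<1/2$. $\square$

We next reduce $\eta$ by alternating a tensor product with a step that restores the gap. This pattern is due to Khot & Ponnuswami (2006). Here Lemma 2 supplies the restoring step.

**Lemma 4:** *Fix a prime $p\ge5$. There is a deterministic reduction, running in time $2^{(\log n)^{O(1)}}$ on 3SAT formulas of size $n$, that produces standard systems. Satisfiable formulas give $1/n$-good systems, and unsatisfiable formulas give $1/4$-bad systems.*

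**Proof:** We describe one round, applied to a ternary system with $M\ge2$ equations. Add a coordinate $w_0=1$ to assignments, and write equation $C$ as $\tilde a_C\cdot w=0$. Take a matrix $W$ of new variables, with the entry $W_{00}$ fixed to 1. For every ordered pair of equations, impose
$$\tilde a_C^{\mathsf T}W\tilde a_{C'}=0.$$
Each new equation has at most 15 variables.

If the old system is $\eta$-good, take $W=w(w')^{\mathsf T}$ for two independent samples from its distribution. The new system is then $\eta^2$-good.

Suppose the old system is $1/2$-bad, and fix $W$. Column 0 of $W$ is an assignment. Hence the row vector $\tilde a_C^{\mathsf T}W$ has a nonzero entry 0 for at least half of the equations $C$. Each such row is a nonzero multiple of an assignment, so it violates at least half of the equations $C'$. The new system is thus $1/4$-bad, and its standard form is $1/8$-bad.

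Take $\kappa$ from Lemma 2 with $r=2$ and $\gamma=1/8$. Fix an integer $T_0$ with $\exp(-\kappa T_0)\le1/4$, and form $\mathcal L$ from $T_0$-tuples of the standard system. Introduce a variable $G(\ell)$ for each $\ell\in\mathcal L$, and put
$$G_{\mathbf C}(y)=G(\ell_{\mathbf C}(y))+b_{\mathbf C}(y).$$
The output of the round is the ternary system
$$G_{\mathbf C}(y)+G_{\mathbf C}(y')=G_{\mathbf C}(y+y')\qquad\text{for all }\mathbf C,y,y'.$$

In the good case, sample an assignment $w$ of the standard system and set $G(\ell)=\ell(w)$. By (4), each output equation fails with probability at most $T_0\eta^2$.

In the bad case, fix $G$ and $c\ne0$. The function $h=e_p(cG_{\mathbf C})$ is $f_{\mathbf C,c}$ for $f=e_p(cG)$. Moreover,
$$\big|\mathbb E\,h(y)h(y')\overline{h(y+y')}\big|\le\sum_\xi|\hat h(\xi)|^3\le\|h\|_{U^2}.$$
By Lemma 2, at most a $1/p+1/4<1/2$ fraction of the output equations hold.

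A round thus preserves $1/2$-badness and replaces $\eta$ by $T_0\eta^2$. Discarding unused variables, its time and output size are $M^{O(1)}$, with an exponent depending only on $p$.

Start from Lemma 3 with $\eta=1/(2T_0)$. After $j$ rounds, $T_0\eta=2^{-2^j}$. Perform $\lceil\log\log n\rceil$ rounds and make the result standard. Each round multiplies the logarithm of the size by at most a constant, so the final size and the running time are $2^{(\log n)^{O(1)}}$. $\square$

## Hard Sets of Episodes

### Generating Episodes

We now turn a system into episodes. The pattern of queries is a partite version of the hypergraph test of Samorodnitsky & Trevisan (2006). Each action asks which of two field elements is the value of a linear form. This choice makes the cost of an uninformed answer exactly one bit.

**Lemma 5:** *Fix $r\ge3$ and a prime $p>2^r$. There is a positive integer $K$ such that the following holds for large $n$, with $t=\lceil\log n\rceil^K$ and $D=t^r$. From a 3SAT formula of size $n$, one can construct a distribution on $D$-stage episodes. Its actions and its equally likely random choices can be listed deterministically in time $2^{O(Dt)}$. Moreover:*

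1. *If the formula is satisfiable, some distribution on states covers each episode in the support with probability at least $p^{-rt}/2$.*
2. *If the formula is unsatisfiable, every state covers a random episode with probability at most $2^{-D}+4^{-D}$.*
3. *No episode has probability more than $(p-1)^{-D}$.*

**Proof:** Apply Lemma 4, and choose $K$ so that its running time and number of equations are at most $2^t$. Take $\kappa$ from Lemma 2 with $\gamma=1/4$. Form $X$ and $\mathcal L$ with
$$T=\big\lceil\kappa^{-1}\ln(pD4^D)\big\rceil=O(D).$$

The stages are indexed by $\omega\in[t]^r$. Stage $\omega$ has an action $(\omega,\ell,\{v,v'\})$ for each $\ell\in\mathcal L$ and each unordered pair of distinct elements of $F$. Its two outcomes are named $v$ and $v'$, and are identified with 0 and 1 in a fixed order.

To draw an episode, choose a uniform tuple $\mathbf C$ and independent uniform vectors $y^{j,i}\in X$ for $j\in[r]$ and $i\in[t]$. For each $\omega$, put
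$$y^\omega=\sum_{j=1}^ry^{j,\omega_j},\qquad v_\omega=-b_{\mathbf C}(y^\omega).$$
Independently choose $v'_\omega$ uniformly from $F\setminus\{v_\omega\}$. At stage $\omega$, the episode runs the action
$$\big(\omega,\ \ell_{\mathbf C}(y^\omega),\ \{v_\omega,v'_\omega\}\big)$$
and records the outcome $v_\omega$.

There are $2^{O(Dt)}$ actions and random choices. Part 3 follows from the independent choices of $v'_\omega$.

For part 1, draw $w$ from the distribution that makes the system $1/n$-good. Draw also independent uniform masks $o_{j,i}\in F$. On the action $(\omega,\ell,\{v,v'\})$, let the state answer
$$\ell(w)+\sum_jo_{j,\omega_j}$$
if this value belongs to the pair, and answer arbitrarily otherwise.

Fix an episode and choices that generate it. With probability at least $1-T/n\ge1/2$, the assignment $w$ satisfies $\mathbf C$. Given $w$, with probability $p^{-rt}$ we have $o_{j,i}=-y^{j,i}\cdot w_{\mathbf C}$ for all $j,i$. When both events occur, (4) shows that the state answers $v_\omega$ at every stage.

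For part 2, fix a state. Let $P_\omega(\ell,v)$ be the fraction of $v'\ne v$ for which it answers $v$ on $(\omega,\ell,\{v,v'\})$. Each pair has exactly one answer, so the mean of $P_\omega(\ell,v)$ over $v$ is $1/2$. Fourier expansion in $v$ gives bounded functions $f^{\omega,c}$ on $\mathcal L$ with
$$P_\omega(\ell,v)=\frac12+\sum_{c\ne0}f^{\omega,c}(\ell)\,e_p(-cv).$$
The probability of covering a random episode is therefore
$$\mathbb E\prod_\omega\Big(\frac12+\sum_{c\ne0}f^{\omega,c}_{\mathbf C,c}(y^\omega)\Big).$$
Every factor lies in $[0,1]$.

Replace the factors by $1/2$, one at a time. When replacing factor $\omega$, fix $\mathbf C$ and all vectors other than $y^{1,\omega_1},\dots,y^{r,\omega_r}$. Each other factor omits at least one of these $r$ vectors. By (1) and Lemma 2, the replacement changes the expectation by at most
$$\sum_{c\ne0}\mathbb E_{\mathbf C}\|f^{\omega,c}_{\mathbf C,c}\|_{U^r}\le p\exp(-\kappa T)\le4^{-D}/D.$$
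After $D$ replacements the product equals $2^{-D}$, which proves part 2. $\square$

### Results

The first theorem matches part 1 of Proposition 1 exactly.

**Theorem 1:** *Fix $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic polynomial-time algorithm distinguishes*
$$\operatorname{opt}(E)\le2^{d^\varepsilon}\qquad\text{from}\qquad\operatorname{opt}(E)=2^d$$
*on $d$-stage instances with at most $2^{d^{1+\varepsilon}}$ episodes and actions, where $d\ge2$ is part of the input.*

**Proof:** Fix $r\ge3$ with $1/r<\varepsilon$, and a prime $p>2^r$. Let $E$ be the support of the distribution in Lemma 5, and put $d=D$. The numbers of episodes and actions are $2^{O(d^{1+1/r})}$, which is at most $2^{d^{1+\varepsilon}}$ for large $n$. The construction is deterministic and takes quasipolynomial time.

Suppose the formula is satisfiable. Draw $\lceil2p^{rt}(\ln N+1)\rceil$ independent states from the distribution in part 1 of the lemma. The expected number of uncovered episodes is less than 1. Thus
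$$\log\operatorname{opt}(E)=O(t)=O(d^{1/r}),$$
which is at most $d^\varepsilon$ for large $n$.

Suppose the formula is unsatisfiable. Any $2^d-1$ states cover a random episode with probability at most
$$(2^d-1)(2^{-d}+4^{-d})=1-4^{-d}<1.$$
They therefore miss an episode of $E$. Proposition 1 now gives $\operatorname{opt}(E)=2^d$.

A polynomial-time distinguisher would thus decide 3SAT in quasipolynomial time. $\square$

To reduce the number of episodes to $2^d$, we concatenate and sample, as in the randomized graph products of Berman & Schnitger (1992).

**Theorem 2:** *Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$. Consider $d$-stage instances, for large $d$, with exactly $N=2^d$ episodes and at most $2^{d^\beta}$ actions. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized polynomial-time algorithm distinguishes the following cases:*

- *$\operatorname{opt}(E)\le2^{d^\alpha}$;*
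- *no state covers more than $2^{d^\beta}$ episodes, and hence $\operatorname{opt}(E)\ge N/2^{d^\beta}$.*

**Proof:** Choose a rational $\mu>0$ with $1-\alpha<1/(1+\mu)<\beta$. Then choose $r\ge3$ so large that
$$\mu+1/r<\alpha(1+\mu),\qquad 1+1/r<\beta(1+\mu).\tag{8}$$
Fix a prime $p>2^r$ and apply Lemma 5. Put $\rho=\lceil D^\mu\rceil$ and $d=\rho D$.

Make $\rho$ disjoint copies of the actions. A *combined episode* is the union of $\rho$ independent episodes, one on each copy. Draw $N=2^d$ independent combined episodes. Since $d=(\log n)^{O(1)}$, this takes randomized quasipolynomial time, with negligible sampling error.

By part 3 of the lemma, the probability of a repeated episode is at most $4^d(p-1)^{-d}=o(1)$. By (8), the number of actions satisfies
$$\log m=O(D^{1+1/r})=o(d^\beta).$$

Suppose the formula is satisfiable. Independent random states on the copies cover any fixed combined episode with probability at least $(2p^{rt})^{-\rho}$. Drawing states as in Theorem 1 gives
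$$\log\operatorname{opt}(E)=O(\rho t+\log d)=O(D^{\mu+1/r})=o(d^\alpha).$$

Suppose the formula is unsatisfiable. For large $n$, a fixed state covers a random combined episode with probability at most
$$2^{-d}(1+2^{-D})^\rho\le2/N.$$
There are $2^m$ states. The probability that any of them covers $m$ of the sampled episodes is at most
$$2^m\binom Nm(2/N)^m\le4^m/m!=o(1).$$

In each case, the instance has the required properties with probability $1-o(1)$. A distinguisher would therefore put 3SAT in BPQP. $\square$

The episode length in Theorem 2 is asymptotically the least possible. By part 2 of Proposition 1, an optimum of $N^{1-o(1)}$ requires an episode of length at least $(1-o(1))\log N$. The condition on $\alpha+\beta$ is also sharp, apart from the boundary case.

**Corollary 1:** *Fix $\alpha,\beta\in(0,1)$. Consider instances with at most $2^{(\log N)^\beta}$ actions and optimum at most $2^{(\log N)^\alpha}$.*

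1. *If $\alpha+\beta<1$, a cover of size $N^{o(1)}$ can be found in polynomial time.*
2. *If $\alpha+\beta>1$ and $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, no randomized polynomial-time algorithm finds a cover with fewer than $N/2^{(\log N)^\beta}$ states on all large instances. This holds even for episodes of length $\log N$.*

**Proof:** In the first case, $(2m)^{\log k}=2^{O((\log N)^{\alpha+\beta})}=N^{o(1)}$ for $k=2^{(\log N)^\alpha}$, so part 3 of Proposition 1 applies. In the second case, checking the returned cover would distinguish the two cases of Theorem 2. $\square$

**Corollary 2:** *Fix $0<\varepsilon<\alpha<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized polynomial-time algorithm distinguishes, for large $N$, graphs on $N$ vertices with chromatic number at most $2^{(\log N)^\alpha}$ from those with independence number at most $2^{(\log N)^{1-\alpha+\varepsilon}}$.*

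**Proof:** Apply Theorem 2 with $\beta=1-\alpha+\varepsilon$, and take the conflict graph. $\square$

The case $\alpha=1/2$ already replaces the exponent $3/4$ of Khot & Ponnuswami (2006) by $1/2$, under their assumption. Smaller values of $\alpha$ give the statement about $N^{1-o(1)}$ colors in the introduction.

## Conclusions

Short episodes do not make fault states easy to recover in the worst case. If $\mathrm{NP}\not\subseteq\mathrm{QP}$, the bound $2^d$ for $d$-stage episodes is the best guarantee available in deterministic polynomial time, even when $2^{d^\varepsilon}$ states explain the data. If $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, the attainable cover size jumps from $N^{o(1)}$ to $N^{1-o(1)}$ as $\alpha+\beta$ passes 1.

We have not determined the attainable cover size on the boundary $\alpha+\beta=1$. Our reductions take quasipolynomial time, so they do not prove the theorems under P ≠ NP alone. Finally, for constant $d$, long-code constructions separate $\operatorname{poly}(d)$ colors from $2^{\Omega(d)}$ colors (Huang 2013; Chan 2016), but their size grows far too quickly with $d$ for the range studied here. It remains open whether $2^{d^\varepsilon}$ in Theorem 1 can be replaced by a polynomial in $d$ while keeping $d$ stages and the exact bound $2^d$.
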